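\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\mathbb E_{\mathrm{hist}}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\ER}{\operatorname{erank}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\Rot}{\operatorname{rot}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
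\newcommand{\se}{\mathsf e}
\newcommand{\sD}{\mathsf D}
\newcommand{\sN}{\mathsf N}
\newcommand{\sC}{\mathsf C}

\title{A Leave-One-Out Proof of the Spectral, Subspace, and Risk Dynamics of LoRA under Baseline Subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtracting a group-mean baseline changes how a low-rank adapter (LoRA) learns. In a quadratic multi-index model, \citet{liu2026} proved that it concentrates the adapter's spectrum, speeds up the rotation of its left singular subspace, and reverses which of two learning rates gives the lower risk. Their proof uses free probability, an expansion in interactions between samples, and Gaussian graph counting. We give a short, self-contained proof that uses none of these. A leave-one-out comparison shows that resampled training pairs only rescale the adapter's Gram matrix to the order that matters, and one martingale calculation then yields both the effective rank and the rotation. The same comparison controls the risk. The sign of the effective-rank drift follows from Cauchy--Schwarz and the logarithmic-mean inequality. The proof also removes the logarithmic factor from the startup time and allows a larger task perturbation.
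\end{abstract}

\section{Introduction}

Low-rank adaptation \citep{hu2021} fine-tunes a frozen weight $W_0$ through an increment $\Delta W_t=B_tA_t$ of rank at most $r$. It is used both in supervised fine-tuning and in group-relative reinforcement learning \citep{shao2024}, where each reward is centered by the mean of its group. \citet{liu2026} observed that this centering changes the effective rank \citep{roy2007} and the singular subspaces of $\Delta W_t$. Their main theorem establishes both effects, along with a reversal of the preferred learning rate, for stochastic gradient descent (SGD) on a fixed set of correlated Gaussian pairs.

The theorem is delicate for three reasons. It determines the sign of every single increment, and for the rotation this sign is decided by a second-order term. The training pairs are resampled, and the repeats contribute at that same order. Finally, the effective-rank drift involves the logarithm of a product of dependent Wishart matrices. The original proof, which is the only one we know, handles these issues in more than thirty lemmas and propositions. We ask:
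\begin{tcolorbox}
\emph{Can all three conclusions be derived from the stability of SGD and a few Gaussian moments?}
\end{tcolorbox}

\subsection{Our Contributions}

\paragraph{One drift formula gives both effective rank and rotation (Sections~\ref{app:drift} and~\ref{app:geometry}).}
We reveal each training pair when it is first drawn. An unseen pair is then independent of the iterate, and a pair seen once has had its residual multiplied by a known scalar. These two cases determine the conditional drift of the adapter's Gram matrix, and both observables are read off from that drift.

\paragraph{The entropy comparison needs no limiting spectrum (Section~\ref{app:spectrum}).}
The sign of the effective-rank drift depends on the ratio of two covariances with a matrix logarithm. We show that both are close to a third covariance that is manifestly nonnegative. None of the three has to be evaluated.

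\paragraph{The same stability estimate controls the risk (Section~\ref{app:risk}).}
Deleting a pair from the sampling history reduces averages over the training set to averages over unseen pairs. No operator-norm bound on the empirical Hessian is needed.

\subsection{Related Work}

\paragraph{LoRA dynamics under baseline subtraction.}
The model, the assumptions, the rate intervals, and the theorem are due to \citet{liu2026}. We keep several of their elementary steps and reprove them here: linearization in the task amplitude, the energy inequality, the Gaussian and teacher averages, the visit counts, the projector formula for the rotation, and the use of scale invariance to cancel leading terms. Our final coefficients agree with theirs. They control the trajectory by a resolvent expansion and an enumeration of Gaussian pairings, and they apply a leave-one-out step only to the accumulated forcing. They obtain the entropy comparison from asymptotic freeness and subordination, and the risk from a matrix moment recursion with a bound on the empirical Hessian. We replace these three parts.

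\paragraph{Stability and multi-pass SGD.}
Comparing runs that differ in one example is the method of algorithmic stability \citep{bousquet2002}, and \citet{hardt2016} implemented it for SGD through nonexpansive updates. Leave-one-out iterates are a standard way to decouple a trajectory from one sample \citep{ma2020}. Revealing randomness only when it is used is the principle of deferred decisions \citep{motwani1995}. For multi-pass SGD, \citet{paquette2022} derive exact risk dynamics in least squares. \citet{fan2026} derive a mean-field limit for multi-index models with a fixed number of indices, also using martingale and leave-one-out estimates. In contrast, the rank grows in our setting, and we need single increments of nonlinear spectral functions. We borrow these techniques but use none of the theorems.

\section{Theoretical Analysis of Baseline Subtraction}

\paragraph{Model and regime.}
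The student predicts $f_W(x)=(\|W^\top x\|_2^2-\|W\|_F^2)/\sqrt2$ with $W=W_0+BA$. The teacher differs from the pretrained model by a random perturbation of amplitude $\delta$. Inputs come in correlated Gaussian pairs with $\Theta(r)$ signal coordinates and $q\gg r^2$ nuisance coordinates. SGD samples with replacement from $n\asymp qr$ stored pairs, at a rate $\eta\asymp1/(qr)$. It fits either the two residuals of a pair or their deviations from the pair mean.

\begin{theorem}[Informal main theorem]
Suppose the pretrained spectrum is sufficiently dispersed, the pair correlations are balanced, and $\delta\le(qr)^{-3}$. For all rates $\eta_L<\eta_H$ in explicit nonempty intervals:
\begin{enumerate}
\item \textbf{Effective rank.} From update $O(r\sqrt q)$ to update $\Theta(q)$, the expected effective rank rises at each step of the high-rate run without a baseline. It falls at each step of the other three runs.
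\item \textbf{Rotation.} On the same window and at either rate, the baseline increases the expected one-step rotation of the left singular subspace.
\item \textbf{Risk.} For $\Theta(qr)$ updates all four history-averaged risks fall. The better rate is $\eta_H$ without a baseline and $\eta_L$ with one.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:results} gives the formal versions, Theorems~\ref{thm:er}--\ref{thm:risk}, and Appendix~\ref{app:proofs} proves them.

\paragraph{Mechanisms of the proof.}
To first order in $\delta$, the matrix $B_t/\delta$ follows a least-squares SGD recursion $Y_t$. The features of different pairs are almost orthogonal and have almost equal norms. A step on one pair therefore multiplies its residual by a common factor $1-\hat u$ and barely changes the other residuals. Since $Y_t$ is the sum of the past steps, the steps that the seen pairs would take now add up to about $(1-\hat u)Y_t$. This rescaling does not affect the effective rank, and it affects the rotation equally under both training rules.

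What remains is the drift from an independent pair, which is a Gaussian moment. The fluctuations of the normalized Gram matrix form a martingale of Frobenius norm $O(r/\sqrt t)$. This tends to zero on the window, so a Hilbert-space martingale inequality controls every eigenvalue.

\section{Conclusion}
The main theorem of \citet{liu2026} follows from nonexpansiveness of least-squares updates, Gaussian moments of degree at most six, and standard concentration inequalities. The argument also explains why resampling is harmless in this model: it contributes at the order that matters, but only as a rescaling common to both rules.

\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been checked numerically or with a proof assistant.

\appendix

\section{Complete Theoretical Results}\label{app:results}

\subsection{Setting}

\paragraph{Model and task.}
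Let $d_o=k+p+q$, and let $W_0=U_0\Sigma_0V_0^\top\in\R^{d_o\times d_i}$ be a compact singular value decomposition of rank $k$. The matrix $U_\perp$ has $p$ orthonormal columns, all orthogonal to those of $U_0$. The student is $W_t=W_0+B_tA_t$, where $B_0=0\in\R^{d_o\times r}$ and $A_0\in\R^{r\times d_i}$ has independent $\mathcal N(0,1/d_i)$ entries. The predictor and the teacher are
\[
f_W(x):=\frac{\langle WW^\top,xx^\top-I\rangle}{\sqrt2},\qquad
F_\delta:=U_0\Sigma_0+\delta Z,\qquad Z:=U_0Z_a+U_\perp Z_o,
\]
where $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For fixed $\sigma_a,\sigma_o>0$, the entries of $\sqrt kZ_a/\sigma_a\in\R^{k\times k}$ and $\sqrt pZ_o/\sigma_o\in\R^{p\times k}$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

\paragraph{Data and training rules.}
The training set consists of $n$ independent jointly Gaussian pairs $(x_+,x_-)$ with $\mathcal N(0,I)$ marginals and
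\[
\E x_+x_-^\top=R_\times:=\rho_aU_0U_0^\top+\rho_oU_\perp U_\perp^\top,\qquad -1<\rho_o<0<\rho_a<1.
\]
Update $t$ uses pair $I_t$. The \emph{history} $I_0,I_1,\dots$ consists of independent uniform indices. Initialization, task, training set, and history are mutually independent. With residuals $\varepsilon_\pm:=f_W(x_\pm)-f_{F_\delta}(x_\pm)$, the raw rule $m=R$ and the centered rule $m=C$ use the losses
\[
\ell_m:=\tfrac14\varepsilon^\top\Pi_m\varepsilon,\qquad \Pi_R:=I_2,\qquad
\Pi_C:=\tfrac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The factors move simultaneously: $B_{t+1}=B_t-\eta\nabla_B\ell_m$ and $A_{t+1}=A_t-\eta\nabla_A\ell_m$. A run $(m,j)$ uses rule $m$ and rate $\eta_j$, $j\in\{L,H\}$. The four runs have the same initialization, task, and training set.

\paragraph{Observables.}
The effective rank $\ER(\Delta W_t)\in[1,r]$ of $\Delta W_t=B_tA_t$ is the exponential of the entropy of its normalized squared singular values, with $\ER(0):=1$. Let $P_t$ be the projector onto its left singular space, completed measurably to rank $r$ when necessary. Set
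\[
\Rot(t,t+1):=1-\frac{\tr(P_tP_{t+1})}r,\qquad
\mathcal R_\delta(W):=\tfrac12\E_x\{f_W(x)-f_{F_\delta}(x)\}^2=\tfrac12\|WW^\top-F_\delta F_\delta^\top\|_F^2 .
\]
Here $x\sim\mathcal N(0,I)$, and the last equality is Fact~\ref{fact:wick}. The expectation $\Eh$ averages only the history.

\subsection{Assumptions}

\begin{assumption}[Dimensions]\label{ass:dim}
As $r\to\infty$, we have $k/r\to\gamma_k>1$, $d_i/r\to\gamma_d>\gamma_k$, $p\asymp r$, $q=\lceil r^{a_q}\rceil$ with $a_q>2$, and $n\asymp qr$.
\end{assumption}

The group parameters enter through
\[
f:=\frac{\sigma_a^2}{\sigma_a^2+\sigma_o^2},\quad
\vartheta_a:=\frac{1-\rho_a^2}2,\quad
\vartheta_o:=\frac{1-\rho_a\rho_o}2,\quad
\bar\vartheta_h:=f\vartheta_a^h+(1-f)\vartheta_o^h,\quad
g:=\frac{\bar\vartheta_2}{\bar\vartheta_1}.
\]

\begin{assumption}[Group balance]\label{ass:group}
$1/2<g<3/4$.
\end{assumption}

\begin{assumption}[Spectral dispersion]\label{ass:spec}
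The spectrum of $M:=(r/d_i)\Sigma_0^2$ stays in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and its empirical law has a limit with moments $\mu_h$. These satisfy
\[
\mu_1\mu_3-\mu_2^2\ge\Csp\lambda_+\mu_1^3
\]
for a sufficiently large constant $\Csp$ that depends only on $\gamma_k$, $\gamma_d$, and the group parameters.
\end{assumption}

These are the assumptions of \citet{liu2026}. As there, no numerical value is assigned to $\Csp$. Since $\mu_3\le\lambda_+\mu_2$, the last assumption gives $\bar\mu:=\mu_2/\mu_1^2\ge\Csp$.

\subsection{Parameter choices}
Define
\[
\begin{gathered}
T_R:=\frac{2(\bar\mu+f)}{\bar\mu+\gamma_k},\qquad
T_C:=\frac{2(\bar\mu+f\vartheta_a/\bar\vartheta_1)}{\bar\mu+\gamma_k},\\
u_{\max}:=\frac{1+\min\{2g,4(1-g)\}}2,\qquad
\theta:=\frac{1+\max\{2-u_{\max},u_{\max}/(2g)\}}2 .
\end{gathered}
\]
With $\mu_{1,r}:=\tr M/k$, the admissible rates are
\begin{equation}\label{eq:rates}
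\eta_j:=\frac{u_j}{\gamma_k\mu_{1,r}qr},\qquad
u_H\in(2-\theta,u_{\max}),\qquad
u_L\in\bigl(T_C-u_H,\ \min\{\theta,T_R-u_H\}\bigr).
\end{equation}

\begin{proposition}[Admissible rates exist]\label{prop:rates}
Both intervals in \eqref{eq:rates} are nonempty, $0<u_L<u_H$, and
\[
u_{\max}\le7/6,\qquad u_{\max}<\min\{2g\theta,\,4(1-g),\,T_C\},\qquad T_C<T_R<2 .
\]
\end{proposition}
\begin{proof}
Assumption~\ref{ass:group} gives $1<u_{\max}<\min\{2g,4(1-g)\}\le4/3$. Hence $u_{\max}\le7/6$ and $\max\{2-u_{\max},u_{\max}/(2g)\}<\theta<1$. Next, $T_C<T_R<2$ because $\vartheta_a<\bar\vartheta_1$ and $f<\gamma_k$. Also $T_C\ge2\bar\mu/(\bar\mu+\gamma_k)>u_{\max}$ once $\Csp$ is large. Therefore $0<T_C-u_H<2-u_H<\theta<u_H$.
\end{proof}

\subsection{Main theorems}
Suppose Assumptions~\ref{ass:dim}--\ref{ass:spec} hold. Fix rates as in \eqref{eq:rates} and any $c_N>0$. Then there are constants $C_0,c_{\mathrm{risk}},\kappa>0$ such that the following three theorems hold for all large $r$, with
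\[
t_0:=\lceil C_0r\sqrt q\,\rceil,\qquad N:=\lfloor c_Nq\rfloor,\qquad
N_{\mathrm{risk}}:=\lfloor c_{\mathrm{risk}}qr\rfloor,\qquad 0<\delta\le(qr)^{-3}.
\]
In the first two, $\E$ averages all four sources of randomness. Put $\varsigma_{R,H}:=1$, and $\varsigma_{m,j}:=-1$ for the other three runs.

\begin{theorem}[Effective rank]\label{thm:er}
For every run and every $t_0\le t<N$,
\[
\varsigma_{m,j}\,\E[\ER(\Delta W_{m,j,t+1})-\ER(\Delta W_{m,j,t})]\ge\kappa r\eta_j .
\]
\end{theorem}

\begin{theorem}[Rotation]\label{thm:rot}
For $j\in\{L,H\}$ and every $t_0\le t<N$,
\[
\E\Rot_{C,j}(t,t+1)-\E\Rot_{R,j}(t,t+1)\ge\kappa\eta_j .
\]
\end{theorem}

\begin{theorem}[Risk]\label{thm:risk}
Write $\mathcal R_{m,j,t}:=\Eh\mathcal R_\delta(W_{m,j,t})$ and $\Delta\mathcal R_{m,j,t}:=\mathcal R_{m,j,t+1}-\mathcal R_{m,j,t}$. With probability $1-o(1)$ over initialization, task, and training set, the following hold for all $0\le t<N_{\mathrm{risk}}$: all four increments $\Delta\mathcal R_{m,j,t}$ are negative, and
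\[
\Delta\mathcal R_{R,L,t}-\Delta\mathcal R_{R,H,t}\ge\kappa\delta^2/q,\qquad
\Delta\mathcal R_{C,H,t}-\Delta\mathcal R_{C,L,t}\ge\kappa\delta^2/q .
\]
On the same event, $\mathcal R_{R,L,t}-\mathcal R_{R,H,t}$ and $\mathcal R_{C,H,t}-\mathcal R_{C,L,t}$ are at least $\kappa\delta^2t/q$ for all $t\le N_{\mathrm{risk}}$.
\end{theorem}

These statements contain the three formal theorems of \citet{liu2026}. There, $t_0$ carries an extra power of $\log(qr+2)$, the constant $c_N$ must be small, and the permitted $\delta$ is at most $(qr)^{-3}\log^{-4}(qr+2)$.

\section{Complete Proofs}\label{app:proofs}

\subsection{Proof architecture}
This subsection defines the linearized dynamics, states four propositions, and deduces the theorems from them. Sections~\ref{app:reduction}--\ref{app:risk} prove the propositions. Section~\ref{app:tools} lists the probabilistic results that we quote.

\paragraph{Conventions.}
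We usually fix one run and drop $m$ and $j$. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\sym Q:=(Q+Q^\top)/2$. Constants $c,C>0$ may depend on the population parameters, $u_L$, $u_H$, and $c_N$. They never depend on $r$, $t$, $\delta$, $C_0$, or $c_{\mathrm{risk}}$.

For a random $\xi$ and a deterministic $b$, we write
\[
\xi=O(b)\quad\text{if}\quad(\E|\xi|^h)^{1/h}\le C_hb\ \text{ for every }h\ge2 .
\]
The symbols $O_\op,O_F,O_*$ apply this to the corresponding matrix norm. Such bounds pass to sums, products, and conditional expectations by the inequalities of Minkowski, H\"older, and Jensen. An event is \emph{overwhelming} if it fails with probability $O(r^{-h})$ for every $h$. By Markov's inequality, $\xi=O(r^{-c})$ makes $\{|\xi|\le b\}$ overwhelming for each fixed $b>0$. We use throughout that $\eta\asymp1/n\asymp1/(qr)$ and $r^2/q=O(r^{-c})$.

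\paragraph{The first-order response.}
For $Y\in\R^{d_o\times r}$ put
\[
K:=W_0A_0^\top,\qquad S:=K^\top K,\qquad E:=2\sym(Z\Sigma_0U_0^\top),\qquad \cP Y:=2\sym(YK^\top).
\]
For one pair, a position $\alpha\in\{+,-\}$, and a symmetric matrix $Q$, put
\[
b_\alpha:=K^\top x_\alpha,\qquad X_\alpha:=x_\alpha b_\alpha^\top-K,\qquad
\phi_Q:=\tfrac12(x_\alpha^\top Qx_\alpha-\tr Q)_\alpha\in\R^2 .
\]
The map $\cX e:=e_+X_++e_-X_-$ on $\R^2$ has adjoint $\cX^*Y=\phi_{\cP Y}$. Define the label, the residual, and the update direction by
\[
y:=\phi_E,\qquad e(Y):=\Pi(y-\cX^*Y),\qquad D(Y):=\cX e(Y).
\]
A subscript $i$ refers to stored pair $i$. The \emph{response} and its risk are
\[
Y_0:=0,\qquad Y_{t+1}:=Y_t+\eta D_{I_t}(Y_t),\qquad \mathcal R^0(Y):=\tfrac12\|E-\cP Y\|_F^2 .
\]
We write $\Rot^0$ for the rotation of $Y_tA_0$. A superscript $\sig$ denotes projection onto the span of $U_0$ and $U_\perp$. The other $q$ coordinates are the nuisance coordinates.

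\paragraph{Events.}
Let $\mathcal E_0$ be the event that the singular values of $A_0$ and $K$ lie in $[c,C]$ and
\[
\|Z\|\le C,\qquad\|Z_o\|_F^2\ge cr,\qquad|\tr S-\tr M|\le\sqrt r .
\]
It is overwhelming. Indeed, Fact~\ref{fact:norms} applies to $A_0$, $A_0V_0$, $Z_a$, and $Z_o$, while Fact~\ref{fact:hw} shows that $\|Z_o\|_F^2-\sigma_o^2k$ and $\tr S-\tr M$ are $O(1)$. On $\mathcal E_0$,
\[
\|E\|\le C,\qquad\|E\|_F^2\le Cr,\qquad\hat u:=\eta q\tr S=u+o(1),\qquad\beta:=1/(n\eta)\asymp1 .
\]
Neither $\hat u$ nor $\beta$ depends on the rule. Except when we explicitly average over $(A_0,Z)$, we condition on $(A_0,Z)\in\mathcal E_0$, and all estimates are uniform on this event.

For one pair,
\begin{equation}\label{eq:XX}
X_\alpha^\top X_{\alpha'}=(x_\alpha^\top x_{\alpha'})b_\alpha b_{\alpha'}^\top-b_\alpha b_\alpha^\top-b_{\alpha'}b_{\alpha'}^\top+S,\qquad
x_\alpha^\top x_{\alpha'}=q\mathbf 1_{\alpha=\alpha'}+O(\sqrt q).
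\end{equation}
The second relation is Fact~\ref{fact:hw}. That fact also gives $|b_\alpha|^2=\tr S+O(\sqrt r)$ and, for deterministic $Q$ and $Y$,
\begin{equation}\label{eq:pair}
|\phi_Q|=O(\|Q\|_F),\qquad |\cX^*Y|+|Y^\top x_\alpha|=O(\|Y\|_F),\qquad \eta\cX^*\cX=\hat uI_2+O(r^{-1/2}).
\end{equation}
The last estimate comes from the trace of \eqref{eq:XX}. Call a pair \emph{regular} if
\[
|x_\pm|^2\le2q,\qquad|x_\pm^\sig|^2\le2(k+p),\qquad\eta_H\|\cX\|^2\le3/2 .
\]
A regular pair has $|b_\alpha|\le C\sqrt r$ and $|y|\le Cr$. Since $u_H<7/6$, the event that all $n$ pairs are regular is overwhelming. The observables $\ER/r$ and $\Rot$ lie in $[0,1]$, so the complement changes their means by $o(\eta)$.

We therefore \emph{replace each irregular pair by $(0,0)$}, which is regular for large $r$. The stored pairs remain independent and identically distributed, and \eqref{eq:pair} remains true. Expectations of fixed-degree polynomials in one pair, with polynomially bounded coefficients, change by less than any power of $1/r$. We omit such errors.

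\subsubsection{First-order propositions and transfer}
The first proposition expands both geometric observables. Its coefficients $d_{\mathrm{er}}$ and $d_{\mathrm{rot}}$, defined in \eqref{eq:coeff}, are functions of $(A_0,Z)$ that are bounded on $\mathcal E_0$.

\begin{proposition}[A: Geometry of the response]\label{prop:A}
Uniformly for $r\sqrt q\le t\le c_Nq$,
\begin{align*}
r^{-1}\E[\ER(Y_{t+1}A_0)-\ER(Y_tA_0)]&=\eta\,d_{\mathrm{er}}+O(r/t^2)+o(\eta),\\
\E\Rot^0(t,t+1)&=1/t+\eta\,d_{\mathrm{rot}}+O(r/t^2)+o(\eta).
\end{align*}
With overwhelming probability, the singular values of $Y_t/\sqrt{t\eta}$ and $Y_{t+1}/\sqrt{t\eta}$ lie in $[c,C]$.
\end{proposition}

The second gives the signs of the coefficients.

\begin{proposition}[B: Coefficient margins]\label{prop:B}
There is $\kappa_0>0$ such that, with probability $1-o(1)$ over $(A_0,Z)$, we have $\varsigma_{m,j}d_{\mathrm{er},m,j}\ge\kappa_0$ and $d_{\mathrm{rot},C,j}-d_{\mathrm{rot},R,j}\ge\kappa_0$ for all $m,j$.
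\end{proposition}

The third treats the risk on its longer window.

\begin{proposition}[C: Risk of the response]\label{prop:C}
There are $c_R,c_C>0$, independent of the rate, such that with probability $1-o(1)$ over initialization, task, and training set, uniformly for $0\le t\le n/2$,
\[
\bigl|q\,\Eh[\mathcal R^0(Y_{t+1})-\mathcal R^0(Y_t)]-c_mu(u-T_m)\bigr|\le C\sqrt{t/n}+o(1).
\]
\end{proposition}

The last returns from the response to SGD on both factors.

\begin{proposition}[T: Transfer]\label{prop:T}
Uniformly over histories, $t\le1/\eta$, and $0<\delta\le(qr)^{-3}$,
\[
\|\delta^{-1}\Delta W_t-Y_tA_0\|_F\le t\eta\cdot o(\eta),\qquad
\delta^{-2}\mathcal R_\delta(W_t)=\mathcal R^0(Y_t)+o(1/q).
\]
\end{proposition}

\subsubsection{The three theorem proofs}
\begin{proof}[Proofs of Theorems~\ref{thm:er}, \ref{thm:rot}, and~\ref{thm:risk}]
\textit{Effective rank and rotation.}
Take $C_0\ge1$, $t_0\le t<N$, and $v\in\{t,t+1\}$. By Propositions~A and~T, with overwhelming probability the matrices $J:=Y_vA_0/\sqrt{t\eta}$ and $J':=\Delta W_v/(\delta\sqrt{t\eta})$ have rank $r$, have their positive singular values in $[c,C]$, and differ by $o(\eta)$.

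On this range, $\ER/r$ is a Lipschitz function of the averages of $\sigma^2$ and $\sigma^2\log\sigma^2$ over the $r$ singular values $\sigma$. By Weyl's inequality its two values differ by $o(\eta)$. The left projectors $P,P'$ of $J,J'$ differ by $o(\eta)$ in operator norm, because $(I-P')P=(I-P')(J-J')J^\dagger$ and symmetrically. Hence the expansions of Proposition~A hold for $\Delta W_t$ as well.

Average them over $(A_0,Z)$ and apply Proposition~B. The terms $1/t$ cancel between the two rules, and $r/t^2\le C\eta/C_0^2$. Thus the signed increment of $\E\ER/r$ and the rotation gap are both at least $\eta\{\kappa_0-C/C_0^2-o(1)\}$. Choose $C_0$ large.

\textit{Risk.}
By Proposition~\ref{prop:rates}, all four numbers $c_mu_j(u_j-T_m)$ are negative. The high-rate value minus the low-rate value is $c_m(u_H-u_L)(u_H+u_L-T_m)$. By \eqref{eq:rates}, this is negative for $m=R$ and positive for $m=C$. For small $c_{\mathrm{risk}}$, Propositions~C and~T apply through $N_{\mathrm{risk}}$ and preserve these strict inequalities. This proves the claims for each update. Summing from the common initial risk gives the cumulative claims.
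\end{proof}

\subsection{From SGD to the response}\label{app:reduction}
The linear part of update $v$ is $\cJ_v:=I-\eta\cX_{I_v}\Pi\cX_{I_v}^*$. Let $Y^{(i)}$ be the response computed while skipping every update with $I_v=i$. Given the history, $Y^{(i)}$ is independent of pair $i$. The following deterministic lemma is the basis of every trajectory estimate.

\begin{lemma}[Stability]\label{lem:stab}
For every history, $\|\cJ_v\|\le1$ and
\begin{gather}
\max\{\|Y_t\|_F^2,\|Y_t^{(i)}\|_F^2\}\le2\eta\sum_{v<t}|y_{I_v}|^2,\label{eq:energy}\\
\|Y_t-Y_t^{(i)}\|_F\le\sqrt{2\eta}\sum_{v<t:\,I_v=i}|e_i(Y_v^{(i)})|.\label{eq:loo}
\end{gather}
\end{lemma}
\begin{proof}
Regularity gives $0\preceq\eta\cX\Pi\cX^*\preceq\frac32I$, so $\|\cJ_v\|\le1$. For $e=e(Y)$ we have $e^\top\cX^*Y=e^\top y-|e|^2$, and hence
\[
\|Y+\eta\cX e\|_F^2-\|Y\|_F^2\le\eta\bigl(2e^\top y-\tfrac12|e|^2\bigr)\le2\eta|y|^2 .
\]
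Summing proves \eqref{eq:energy}. For \eqref{eq:loo}, iterate
\[
Y_{v+1}-Y_{v+1}^{(i)}=\cJ_v(Y_v-Y_v^{(i)})+\mathbf 1_{I_v=i}\,\eta\cX_ie_i(Y_v^{(i)})
\]
and use $\eta\|\cX_i\|\le\sqrt{2\eta}$.
\end{proof}

\begin{proof}[Proof of Proposition~T]
Put $\hat Y_t:=B_t/\delta$ and $Q:=(F_\delta F_\delta^\top-W_tW_t^\top)/\delta$. For the sampled pair put $\Lambda:=\sum_\alpha(\Pi\phi_Q)_\alpha(x_\alpha x_\alpha^\top-I)$. Then $-\nabla_W\ell=\delta\Lambda W_t$, so the exact updates are
\[
\hat Y_{t+1}=\hat Y_t+\eta\Lambda W_tA_t^\top,\qquad A_{t+1}=A_t+\eta\delta^2\hat Y_t^\top\Lambda W_t .
\]
Let $\delta':=\delta q^{3/2}r^{5/2}\le q^{-3/2}r^{-1/2}=o(\eta)$. By \eqref{eq:energy}, $\|Y_t\|_F\le Cr$. Suppose that $\|\hat Y_t-Y_t\|_F\le1$ and $\|A_t-A_0\|_F\le\delta$. Then $\|W_tA_t^\top-K\|_F\le C\delta r$, and the matrix
\[
Q-(E-\cP\hat Y_t)=\delta ZZ^\top-\delta\hat Y_tA_tA_t^\top\hat Y_t^\top-2\sym\{\hat Y_t(A_t-A_0)W_0^\top\}
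\]
has nuclear norm at most $C\delta r^2$. Consequently $|\Pi\phi_Q-e(\hat Y_t)|\le C\delta qr^2$. Since $\|\cX\|\le C\sqrt{qr}$, we also have $|e(\hat Y_t)|\le Cr\sqrt{qr}$ and $\|\Lambda\|\le C(qr)^{3/2}$. Using $\Lambda K=\cX\Pi\phi_Q$, we obtain
\[
\|\Lambda W_tA_t^\top-D(\hat Y_t)\|_F\le C\delta',\qquad\|A_{t+1}-A_t\|_F\le C\eta\delta\delta' .
\]
Because $\|\cJ_t\|\le1$, induction gives $\|\hat Y_t-Y_t\|_F\le Ct\eta\delta'$ and $\|A_t-A_0\|_F\le Ct\eta\delta\delta'$. For large $r$ these bounds maintain the supposition, and they imply the first claim. They also give $\|Q-(E-\cP Y_t)\|_F\le C\delta'$. Since $\delta^{-2}\mathcal R_\delta(W_t)=\frac12\|Q\|_F^2$ and $\|E-\cP Y_t\|_F\le Cr$, the risk error is at most $Cr\delta'=o(1/q)$.
\end{proof}

\subsection{Moments of a fresh pair}\label{app:fresh}
Fact~\ref{fact:wick} gives, for symmetric $Q$ and $Q'$,
\begin{equation}\label{eq:T}
\E\,\phi_Q^\top\Pi\phi_{Q'}=\langle Q,\cT Q'\rangle,\qquad
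\cT Q:=\begin{cases}Q,&m=R,\\ \frac12(Q-R_\times QR_\times),&m=C.\end{cases}
\end{equation}
Put $\vartheta:=1$ for the raw rule and $\vartheta:=1/2$ for the centered rule, and define
\[
G:=2(\cT E)K,\qquad \nu:=\eta q\langle E,\cT E\rangle .
\]
In the basis $(U_0,U_\perp)$, the nonzero blocks of $E$ are $E_a:=2\sym(Z_a\Sigma_0)$, $E_o:=Z_o\Sigma_0$, and $E_o^\top$. Centering multiplies $E_a$ by $\vartheta_a$ and $E_o$ by $\vartheta_o$. Hence $G=G^\sig$, $\|G\|\le C$, and $\nu\asymp1$ on $\mathcal E_0$.

The next lemma contains all the Gaussian moments that the dynamics require.

\begin{lemma}[Fresh moments]\label{lem:fresh}
The matrix $\Gamma_*:=\eta\E D(0)^\top D(0)$ equals $\nu S+O_\op(1/r)$. For deterministic $Y$ with $\|Y\|_F\le Cr$,
\begin{align*}
\E D(Y)&=G-2\vartheta YS+O_F(\|Y^\sig\|_F),\\
\eta\E D(Y)^\top D(Y)&=\Gamma_*+2\eta q\{\vartheta\tr(Y^\top YS)-\langle G,Y\rangle\}S
+O_*\bigl((1+\|Y\|_F)\|Y^\sig\|_F+\|Y\|^2\bigr).
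\end{align*}
\end{lemma}
\begin{proof}
\textit{First moment.}
Taking $Q=\cP Y'$ with arbitrary $Y'$ in \eqref{eq:T} shows that $\E D(Y)=G-2(\cT\cP Y)K$. The nuisance part $Y^\circ:=Y-Y^\sig$ satisfies $R_\times Y^\circ=0$ and $K^\top Y^\circ=0$. Thus $(\cT\cP Y^\circ)K=\vartheta Y^\circ S$, which proves the first formula. It also gives
\begin{equation}\label{eq:PTP}
\langle\cP Y,\cT\cP Y\rangle=2\vartheta\tr(Y^\top YS)+O(\|Y\|_F\|Y^\sig\|_F).
\end{equation}

\textit{Second moment.}
Consider the bilinear map $\mathcal M(Q,Q'):=\eta\sym\E(\cX\Pi\phi_Q)^\top(\cX\Pi\phi_{Q'})$. For a unit vector $z\in\R^r$, \eqref{eq:XX} gives
\[
z^\top X_\alpha^\top X_{\alpha'}z=q\mathbf 1_{\alpha=\alpha'}(z^\top b_\alpha)^2+O(\sqrt q),\qquad\E(z^\top b_\alpha)^2=z^\top Sz .
\]
The pair is a bounded linear image of a standard Gaussian vector. Apply Fact~\ref{fact:wick} and \eqref{eq:T} to the main term of $z^\top\mathcal M(Q,Q')z$, and H\"older's inequality to the remainder. The result is
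\begin{equation}\label{eq:bilinear}
\|\mathcal M(Q,Q')-\eta q\langle Q,\cT Q'\rangle S\|\le\frac Cr\bigl(\|Q\|\|Q'\|+q^{-1/2}\|Q\|_F\|Q'\|_F\bigr).
\end{equation}
This proves the estimate for $\Gamma_*=\mathcal M(E,E)$. The required second moment is
\[
\mathcal M(E,E)-2\mathcal M(E,\cP Y)+\mathcal M(\cP Y,\cP Y).
\]
Negating the nuisance coordinates of both inputs preserves their law, $\phi_E$, and $X_\alpha^\top X_{\alpha'}$, and it negates $\phi_{\cP Y^\circ}$. Hence $\mathcal M(E,\cP Y)=\mathcal M(E,\cP Y^\sig)$. Now apply \eqref{eq:bilinear} and \eqref{eq:PTP}, using $\langle E,\cT\cP Y^\sig\rangle=\langle G,Y\rangle$, $\|Y\|_F^2\le r\|Y\|^2$, and $\|\cdot\|_*\le r\|\cdot\|$.
\end{proof}

\subsection{Adapter spectrum and coefficient margins}\label{app:spectrum}

\subsubsection{The two coefficients}
Let $\Omega:=(A_0A_0^\top)^{1/2}$. For $\Gamma\succ0$, let $\er(\Gamma)$ be $1/r$ times the exponential of the entropy of the normalized eigenvalues of $\tilde\Gamma:=\Omega\Gamma\Omega$. Then $\ER(YA_0)=r\er(Y^\top Y)$ whenever $Y$ has rank $r$. Differentiation gives
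\begin{equation}\label{eq:grad}
\varphi(\Gamma):=r\nabla\er(\Gamma)=-\frac{r\er(\Gamma)}{\tr\tilde\Gamma}\,\Omega\Bigl(\log\tilde\Gamma-\frac{\tr(\tilde\Gamma\log\tilde\Gamma)}{\tr\tilde\Gamma}I\Bigr)\Omega .
\end{equation}
The map $\varphi$ is homogeneous of degree $-1$, and $\langle\varphi(\Gamma),\Gamma\rangle=0$. The coefficients of Proposition~A are
\begin{equation}\label{eq:coeff}
\begin{aligned}
d_{\mathrm{er}}&:=\frac1r\Bigl\langle\varphi(S),\frac{G^\top G}\nu-2\vartheta S^2\Bigr\rangle,\\
d_{\mathrm{rot}}&:=\vartheta\Bigl(\frac{2\tr S}r+\eta q\tr S^2\Bigr)-\frac{\eta q\|G\|_F^2}\nu-\frac{\langle S^{-1},G^\top G\rangle}{r\nu}+\beta\Bigl(\frac{\hat u^2}2-1\Bigr).
\end{aligned}
\end{equation}
In the rest of this subsection, probabilities and expectations are over $(A_0,Z)$. Limits and $o(1)$ terms are in probability.

\subsubsection{Trace averages}
We use one concentration principle for the initialization:
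\begin{quote}
$(\ast)$ The trace of a fixed-length product of $A_0$, $A_0^\top$, and deterministic matrices of bounded norm has bounded variance.
\end{quote}
Indeed, its gradient is an $r\times d_i$ matrix of operator norm $O(1)$. The squared Frobenius norm of the gradient is therefore $O(r)$, and Fact~\ref{fact:poincare} applies with variance $1/d_i$.

Put $K_a:=U_0^\top K$ and $\sigma^2:=\sigma_a^2+\sigma_o^2$, and define
\[
(\bar\vartheta_R,g_R,f_R):=(1,1,f),\qquad(\bar\vartheta_C,g_C,f_C):=(\bar\vartheta_1,g,f\vartheta_a^2/\bar\vartheta_1).
\]
The next lemma averages out the teacher.

\begin{lemma}[Trace limits]\label{lem:traces}
We have $\tr S/r\to\gamma_k\mu_1$, $\tr(K_a^\top MK_a)/r\to\gamma_k\mu_2$, and $\tr S^2/r\to\gamma_k\mu_1^2(\bar\mu+\gamma_k)$. If $Q$ is a symmetric function of $A_0$ with $\Prob(\|Q\|\le C)\to1$, then
\begin{equation}\label{eq:teacher}
\frac{\langle Q,G^\top G\rangle}{r\nu}=\frac2{ur}\bigl\langle Q,K_a^\top(g_mM+f_m\mu_1I)K_a\bigr\rangle+o(1).
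\end{equation}
Moreover, with $c_m:=2\gamma_d\sigma^2\bar\vartheta_m\mu_1(\bar\mu+\gamma_k)$,
\begin{equation}\label{eq:risklimit}
\eta q\{\nu\tr S^2-2\langle EK,G\rangle\}\to c_mu(u-T_m).
\end{equation}
\end{lemma}
\begin{proof}
The columns of $K_a$ are independent $\mathcal N(0,M/r)$ vectors. Therefore
\[
\E\tr(K_a^\top M^hK_a)=\tr M^{h+1},\qquad\E\tr S^2=(1+1/r)\tr M^2+(\tr M)^2/r,
\]
and $(\ast)$ gives the first three limits. For the centered rule,
\begin{gather*}
G^\top G=4K_a^\top(\vartheta_a^2E_a^2+\vartheta_o^2E_o^\top E_o)K_a,\qquad
\nu=\eta q\tr(\vartheta_aE_a^2+2\vartheta_oE_o^\top E_o),\\
\langle EK,G\rangle=2\tr\{K_a^\top(\vartheta_aE_a^2+\vartheta_oE_o^\top E_o)K_a\}.
\end{gather*}
For the raw rule, replace $\vartheta_a$ and $\vartheta_o$ by $1$. Given $A_0$, the trace of $E_a^2$ or $E_o^\top E_o$ against a bounded matrix is a quadratic form in $O(r^2)$ standardized entries, with coefficient matrix of norm $O(1/r)$. By Fact~\ref{fact:hw} it is within $O(1)$ of its mean. We may thus substitute
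\[
\E E_a^2=\sigma_a^2\bigl\{(1+\tfrac2k)\Sigma_0^2+\tfrac1k\tr(\Sigma_0^2)I\bigr\},\qquad\E E_o^\top E_o=\sigma_o^2\Sigma_0^2,\qquad\Sigma_0^2=\tfrac{d_i}rM .
\]
Since $\eta qr\to u/(\gamma_k\mu_1)$, this yields $\nu\to2\gamma_d\sigma^2\bar\vartheta_mu$, then \eqref{eq:teacher}, and also $2\langle EK,G\rangle/r\to\gamma_k\mu_1c_mT_m$. These limits give \eqref{eq:risklimit}.
\end{proof}

\subsubsection{The entropy comparison}
Let $T:=K_aA_0A_0^\top K_a^\top$, and define $\tau_*$ by $\log\tau_*:=\tr(T\log T)/\tr T$, with $0\log0:=0$. For symmetric $Q\in\R^{k\times k}$ put
\[
\cC(Q):=\frac{\tr\{QT\log(T/\tau_*)\}}{\tr T}.
\]
This functional vanishes at $I$ and is unchanged when $T$ is rescaled. With $J:=K_a\Omega$ we have $\Omega S\Omega=J^\top J$, $T=JJ^\top$, and $J\log(J^\top J)J^\top=T\log T$. Hence \eqref{eq:grad} gives $r^{-1}\langle\varphi(S),K_a^\top QK_a\rangle=-\er(S)\,\cC(Q)$. Together with \eqref{eq:teacher} and $S^2=K_a^\top(K_aK_a^\top)K_a$, this shows that
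\begin{equation}\label{eq:der}
d_{\mathrm{er}}=2\er(S)\Bigl\{\vartheta\,\cC(K_aK_a^\top)-\frac{g_m}u\,\cC(M)\Bigr\}+o(1).
\end{equation}
The next lemma shows that the two values of $\cC$ nearly agree when the spectrum is dispersed. Constants $C_\gamma$ depend only on $\gamma_k$ and $\gamma_d$.

\begin{lemma}[Entropy comparison]\label{lem:entropy}
If $\Csp\ge C_\gamma$, then with probability $1-o(1)$,
\[
\cC(K_aK_a^\top)\ge\mu_1,\qquad\Bigl|\frac{\cC(M)}{\cC(K_aK_a^\top)}-1\Bigr|\le C_\gamma\Csp^{-1/4}.
\]
\end{lemma}
\begin{proof}
Both the claim and Assumption~\ref{ass:spec} are invariant under rescaling $\Sigma_0$, so assume $\mu_1=1$.

\textit{Two perturbations of $M$.}
For $h=1,2$ put $\mathsf W_h:=V_0^\top(A_0^\top A_0)^hV_0/\varkappa_h$, where $\varkappa_1:=r/d_i$ and $\varkappa_2:=r(r+d_i+1)/d_i^2$ make $\E\mathsf W_h=I$. Replace $T$ by a multiple of itself so that
\[
K_aK_a^\top=M+\Delta_1,\qquad T=M+\Delta_2,\qquad\Delta_h:=M^{1/2}(\mathsf W_h-I)M^{1/2}.
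\]
Each entry of $\mathsf W_h$ has gradient of norm at most $C_\gamma\|A_0\|^{2h-1}$, so its variance is at most $C_\gamma/k$ by Fact~\ref{fact:poincare}. As $M$ is diagonal, $\E\tr(M^l\Delta_h^2)\le C_\gamma\tr(M^{l+1})\tr(M)/k$. By $(\ast)$ and Fact~\ref{fact:norms}, with probability $1-o(1)$ we have $T\preceq C_\gamma M$ and hence
\begin{equation}\label{eq:pert}
\frac{\tr(TM^l)}k=\mu_{l+1}+o(1)\quad(l=0,1,2),\qquad
\frac{\tr\Delta_h^2}{\tr T}\le C_\gamma,\qquad
\frac{\tr(T\Delta_h^2)}{\tr T}\le C_\gamma\mu_2 .
\end{equation}

Let $\mathsf E$ average over the $r$ positive eigenpairs $(\tau,w)$ of $T$ with weights $\tau/\tr T$. Then $\mathsf E\log(\tau/\tau_*)=0$ and $\cC(Q)=\mathsf E[w^\top Qw\,\log(\tau/\tau_*)]$. In particular
\[
\cC_*:=\cC(T)=\mathsf E[(\tau-\tau_*)\log(\tau/\tau_*)]\ge0 .
\]
The logarithmic mean $(\tau-\tau_*)/\log(\tau/\tau_*)$ lies between $\sqrt{\tau\tau_*}$ and $\max\{\tau,\tau_*\}$ \citep{carlson1972}. Therefore
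\begin{equation}\label{eq:logmean}
\cC_*\ge\mathsf E\bigl[\sqrt{\tau\tau_*}\log^2(\tau/\tau_*)\bigr],\qquad
\cC_*\ge\mathsf E\frac{(\tau-\tau_*)^2}{\max\{\tau,\tau_*\}}\ge\mathsf E\tau-2\tau_* .
\end{equation}

\textit{The covariance $\cC_*$ is large.}
Write $M-\tau_*I=(T-\tau_*I)-\Delta_2$. By \eqref{eq:pert} and \eqref{eq:logmean},
\[
\mu_3-\mu_2^2-o(1)\le\frac{\tr\{T(M-\tau_*I)^2\}}{\tr T}
\le2\mathsf E(\tau-\tau_*)^2+\frac{2\tr(T\Delta_2^2)}{\tr T}
\le2\|T\|\cC_*+C_\gamma\mu_2 .
\]
Since $\|T\|\le C_\gamma\lambda_+$ and $\mu_2\le\lambda_+$, Assumption~\ref{ass:spec} gives $\Csp\le C_\gamma(1+\cC_*)$.

\textit{The perturbations have smaller covariances.}
Jensen's inequality gives $\tau_*\ge1/\mathsf E\tau^{-1}=\tr T/r\ge1$, because $\gamma_k>1$. Cauchy--Schwarz gives $\tr T^2\ge\{\tr(TM)\}^2/\tr M^2$, so $\mathsf E\tau\ge\mu_2/2$. With \eqref{eq:logmean}, these imply $\mu_2/\tau_*\le2\cC_*+4$. Put $\xi:=w^\top\Delta_hw$, so that $\xi^2\le w^\top\Delta_h^2w$. Two applications of Cauchy--Schwarz yield
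\[
\cC(\Delta_h)^2
\stackrel{(i)}\le\cC_*\,\mathsf E\frac{\xi^2}{\sqrt{\tau\tau_*}}
\le\cC_*\Bigl(\mathsf E\frac{\xi^2}\tau\Bigr)^{1/2}\Bigl(\frac{\mathsf E\xi^2}{\tau_*}\Bigr)^{1/2}
\stackrel{(ii)}\le C_\gamma\cC_*\Bigl(\frac{\mu_2}{\tau_*}\Bigr)^{1/2}
\le C_\gamma(1+\cC_*)^{3/2}.
\]
Here (i) uses the first bound in \eqref{eq:logmean}, and (ii) uses the last two bounds in \eqref{eq:pert}. Thus $\cC(M)=\cC_*-\cC(\Delta_2)$ and $\cC(K_aK_a^\top)=\cC(M)+\cC(\Delta_1)$ are both within $C_\gamma(1+\cC_*)^{3/4}$ of $\cC_*$. The lower bound on $\cC_*$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~B]
\textit{Effective rank.}
The number $\theta<1$ depends only on $g$. For large $\Csp$, Lemma~\ref{lem:entropy} therefore places $\omega:=\cC(M)/\cC(K_aK_a^\top)$ in $[\theta,2-\theta]$. Also $\er(S)\ge c$, since $\Omega S\Omega$ is well conditioned. By \eqref{eq:der}, it remains to bound $\vartheta-g_m\omega/u$. For the runs $(R,H)$, $(R,L)$, and $(C,j)$, it is respectively
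\[
\ge1-\frac{2-\theta}{u_H}>0,\qquad\le1-\frac\theta{u_L}<0,\qquad\le\frac12-\frac{g\theta}{u_{\max}}<0 .
\]

\textit{Rotation.}
Put $\lambda:=r^{-1}\langle S^{-1},K_a^\top MK_a\rangle\ge0$. Lemma~\ref{lem:traces}, with $Q=I$ and $Q=S^{-1}$, gives
\[
d_{\mathrm{rot}}=\vartheta\mu_1\{2\gamma_k+u(\bar\mu+\gamma_k)\}-2\mu_1(g_m\bar\mu+f_m)-\frac2u(g_m\lambda+f_m\mu_1)+\beta\Bigl(\frac{\hat u^2}2-1\Bigr)+o(1).
\]
The $\beta$ term is the same for both rules, while $g_C<g_R$ and $f_C\le f_R$. Hence
\[
d_{\mathrm{rot},C}-d_{\mathrm{rot},R}\ge\mu_1\bigl[\{2(1-g)-u_{\max}/2\}\bar\mu-2\gamma_k\bigr]-o(1).
\]
The bracket is positive for large $\Csp$, because $u_{\max}<4(1-g)$ and $\bar\mu\ge\Csp$.
\end{proof}

\subsection{Stored pairs and the Gram drift}\label{app:drift}
In this subsection and the next, fix $r\sqrt q\le t\le c_Nq$ and put
\[
s:=t\eta\le C/r,\qquad s_v:=v\eta,\qquad\epsilon:=r^{-1/2}+r/\sqrt t=O(r^{-c}).
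\]
All estimates are uniform in $0\le v\le t$. Let $\cV_v:=\{I_0,\dots,I_{v-1}\}$ be the set of seen pairs, and write
\[
\se_v:=e_{I_v}(Y_v),\qquad\sD_v:=D_{I_v}(Y_v),\qquad\sN_v:=\eta\sD_v^\top\sD_v,\qquad\sC_v:=2\sym(Y_v^\top\sD_v).
\]
Then $Y_v=\eta\sum_{w<v}\sD_w$ and $Y_v^\top Y_v=\eta\sum_{w<v}(\sN_w+\sC_w)$.

The first lemma bounds these increments and identifies the contribution of the seen pairs.

\begin{lemma}[Seen pairs rescale the response]\label{lem:seen}
We have $|\cV_v|/n=\beta s_v+O(s/r)$ and
\begin{equation}\label{eq:sizes}
\|Y_v\|_F=O(\sqrt{rs}),\qquad\|\sN_v\|_*+\|Y_v^\top\sD_v\|_F=O(r),\qquad\|\sD_v^\sig\|_F=O(r^{3/2}).
\end{equation}
Moreover,
\begin{align}
\frac1n\sum_{i\in\cV_v}D_i(Y_v)&=\beta(1-\hat u)Y_v+O_F(\sqrt s),\label{eq:seen1}\\
\frac\eta n\sum_{i\in\cV_v}D_i(Y_v)^\top D_i(Y_v)&=\beta(1-\hat u)^2\,\eta\sum_{w<v}\sN_w+O_*(\sqrt r\,s).\label{eq:seen2}
\end{align}
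\end{lemma}
\begin{proof}
\textit{Visit counts.}
Let $n_*\le t+1$ be the largest multiplicity among $I_0,\dots,I_t$. For every $h$ we have $\Prob(n_*\ge h)\le n\{(t+1)/n\}^h\le n(C/r)^h$, so $n_*=O(1)$. The number of draws that repeat an earlier index is dominated by a $\mathrm{Binomial}(t,t/n)$ variable, so it is $O(1+t^2/n)=O(t/r)$. This gives the estimate for $|\cV_v|$. In the next two steps we condition on the history. The resulting bounds hold up to a power of $n_*$, which disappears when the history is averaged.

\textit{Sizes.}
By \eqref{eq:energy} and $|y|=O(\sqrt r)$, both $Y_v$ and $Y_v^{(i)}$ are $O_F(\sqrt{rs})=O_F(1)$. Since $Y_v^{(i)}$ is independent of pair $i$, \eqref{eq:pair} gives
\begin{equation}\label{eq:indep}
|\cX_i^*Y_v^{(i)}|+|Y_v^{(i)\top}x_{i,\alpha}|=O(1).
\end{equation}
Then \eqref{eq:loo} gives $\|Y_v-Y_v^{(i)}\|_F=O(q^{-1/2})$. By regularity, $|e_i(Y_v)|=O(\sqrt r)$ and $|Y_v^\top x_{i,\alpha}|=O(1)$. Now \eqref{eq:sizes} follows from
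\[
\eta\|\cX\|^2\le\tfrac32,\qquad\|Y^\top X_\alpha\|_F\le C\sqrt r\,|Y^\top x_\alpha|+C\|Y\|_F,\qquad\|X_\alpha^\sig\|_F\le Cr .
\]

\textit{A pair seen once.}
Suppose that $w$ is the only time before $v$ at which pair $i$ was drawn. Then $Y_w=Y_w^{(i)}$ and $Y_v=Y_v^{(i)}+\eta\cJ\cX_i\se_w$, where $\cJ:=\cJ_{v-1}\cdots\cJ_{w+1}$. Hence
\[
e_i(Y_v)=\se_w-\Pi\cX_i^*(Y_v^{(i)}-Y_w^{(i)})-\eta\Pi\cX_i^*\cJ\cX_i\se_w .
\]
The contraction $\cJ$ fixes every matrix orthogonal to the features $X_{I_{w'},\pm}$, $w<w'<v$. Their span has dimension at most $2t$ and is independent of pair $i$. Applying \eqref{eq:pair} to an orthonormal basis shows that the projection of $X_{i,\alpha}$ onto this span is $O_F(\sqrt t)$. Thus $(\cJ-I)X_{i,\alpha}=O_F(\sqrt t)$, and
\[
\eta\cX_i^*\cJ\cX_i=\eta\cX_i^*\cX_i+O(\sqrt{\eta t})=\hat uI_2+O(r^{-1/2}).
\]
With \eqref{eq:indep} and $\Pi\se_w=\se_w=O(\sqrt r)$, we conclude that $e_i(Y_v)=(1-\hat u)\se_w+O(1)$.

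\textit{Summation.}
For $w<v$, let $\tilde\se_w:=e_{I_w}(Y_v)$ if $w$ is the first draw of its pair, and $\tilde\se_w:=0$ otherwise. Put $\xi_w:=\tilde\se_w-(1-\hat u)\se_w$. Then $\xi_w=O(1)$ for pairs seen once, and $\xi_w=O(\sqrt r)$ at the remaining $O(t/r)$ times. Hence $\sum_w|\xi_w|^2=O(t)$.

The left sides of \eqref{eq:seen1} and \eqref{eq:seen2} are sums over $w<v$ with $\cX_{I_w}\tilde\se_w=(1-\hat u)\sD_w+\cX_{I_w}\xi_w$ in place of $D_i(Y_v)$. The terms without $\xi_w$ are the stated main terms. By Cauchy--Schwarz, the error in \eqref{eq:seen2} has nuclear norm at most
\[
\frac Cn\sum_w|\xi_w|(|\xi_w|+|\se_w|)=O(\sqrt r\,t/n)=O(\sqrt r\,s).
\]
For \eqref{eq:seen1}, let $\mathbf x_\alpha$ be the matrix with columns $x_{I_w,\alpha}$, $w<v$. Fact~\ref{fact:norms}, applied to the columns from distinct pairs, and $n_*=O(1)$ give $\|\mathbf x_\alpha\|=O(\sqrt q)$. Since $X_\alpha=x_\alpha b_\alpha^\top-K$ with $|b_\alpha|+\|K\|_F\le C\sqrt r$,
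\[
\frac1n\Bigl\|\sum_w\cX_{I_w}\xi_w\Bigr\|_F\le\frac{C\sqrt r}n\bigl(\|\mathbf x_+\|+\|\mathbf x_-\|+\sqrt t\bigr)\Bigl(\sum_w|\xi_w|^2\Bigr)^{1/2}=O(\sqrt s).\qedhere
\]
\end{proof}

Let $\E_v$ denote expectation given $I_0,\dots,I_{v-1}$ and the pairs with those indices. Under this conditioning $Y_v$ is known, and the unseen pairs keep their original law. So, for a known function $\psi$ of one pair,
\begin{equation}\label{eq:split}
\E_v\,\psi(\text{pair }I_v)=\Bigl(1-\frac{|\cV_v|}n\Bigr)\E_{\mathrm{fresh}}\,\psi+\frac1n\sum_{i\in\cV_v}\psi(\text{pair }i),
\end{equation}
where $\E_{\mathrm{fresh}}$ averages an independent pair. Lemma~\ref{lem:fresh} evaluates the first term and Lemma~\ref{lem:seen} the second. By \eqref{eq:sizes} and Fact~\ref{fact:burkholder}, the martingale parts satisfy
\begin{equation}\label{eq:mart}
\begin{gathered}
\eta\sum_{w<v}(\sD_w^\sig-\E_w\sD_w^\sig)=O_F\Bigl(\frac{sr^{3/2}}{\sqrt t}\Bigr),\\
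\eta\sum_{w<v}(\sN_w-\E_w\sN_w)=O_F\Bigl(\frac{sr}{\sqrt t}\Bigr),\qquad
\eta\sum_{w<v}(\sC_w-\E_w\sC_w)=O_F\Bigl(\frac{sr}{\sqrt t}\Bigr).
\end{gathered}
\end{equation}
The drift is expressed through a bounded scalar and a matrix of bounded norm:
\[
a:=\vartheta\eta q\tr S^2-\frac{\eta q\|G\|_F^2}\nu+\frac\beta2\{(1-\hat u)^2-1\},\qquad
\Theta:=\frac{G^\top G}\nu-2\vartheta S^2+\beta(1-\hat u)S .
\]

\begin{lemma}[Gram drift]\label{lem:drift}
$\E_v\sN_v=\Gamma_*+2s_v\nu aS+O_*(rs\epsilon)$ and $\E_v\sC_v=2s_v\nu\Theta+O_*(rs\epsilon)$.
\end{lemma}
\begin{proof}
\textit{Mean direction.}
Put $S':=\beta(1-\hat u)I-2\vartheta S$. By \eqref{eq:split}, Lemma~\ref{lem:fresh}, \eqref{eq:seen1}, and $|\cV_v|/n\le Cs$,
\[
\|\E_v\sD_v-G-Y_vS'\|_F\le C\|Y_v^\sig\|_F+O(\sqrt s).
\]
In particular $\E_v\sD_v=G+O_F(1)$. Summing and using \eqref{eq:mart} gives the first estimate below. It implies $Y_v^\sig=O_F(\sqrt r\,s)=O_F(\sqrt s)$, and hence the second:
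\begin{equation}\label{eq:mean}
Y_v^\sig=s_vG+O_F(\sqrt r\,s\epsilon),\qquad\E_v\sD_v=G+Y_vS'+O_F(\sqrt s).
\end{equation}

\textit{Gram increments.}
We use $Y_v^\top G=(Y_v^\sig)^\top G$, the bound $\|Y^\top Y'\|_*\le\|Y\|_F\|Y'\|_F$, and $\sqrt r\,s\le rs\epsilon$. Then \eqref{eq:mean} gives the first line below. The second follows from \eqref{eq:split}, Lemmas~\ref{lem:fresh} and~\ref{lem:seen}, and \eqref{eq:mean}:
\begin{equation}\label{eq:pre}
\begin{aligned}
\E_v\sC_v&=2s_vG^\top G+2\sym(Y_v^\top Y_vS')+O_*(rs\epsilon),\\
\E_v\sN_v&=(1-\beta s_v)\Gamma_*+2\eta q\{\vartheta\tr(Y_v^\top Y_vS)-s_v\|G\|_F^2\}S
+\beta(1-\hat u)^2\eta\sum_{w<v}\sN_w+\mathrm{Err}_v,
\end{aligned}
\end{equation}
where $\|\mathrm{Err}_v\|_*\le C\|Y_v\|^2+O(rs\epsilon)$.

\textit{Substitution.}
By \eqref{eq:sizes} and \eqref{eq:pre}, both $\E_v\sC_v$ and $\E_v\sN_v-\Gamma_*$ are $O_*(rs)$, and hence $O_F(1)$. Also $\Gamma_*=\nu S+O_F(r^{-1/2})$. Summing and using \eqref{eq:mart} gives
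\[
Y_v^\top Y_v=s_v\nu S+O_F(s),\qquad\eta\sum_{w<v}\sN_w=s_v\nu S+O_F(s).
\]
These errors are $O_*(rs\epsilon)$, and the first estimate implies $\|Y_v\|^2=O(s)$. Inserting both into \eqref{eq:pre} proves the lemma.
\end{proof}

\subsection{Proof of Proposition~A}\label{app:geometry}
\begin{proof}
\textit{The normalized Gram matrix.}
Put
\[
\Gamma:=\frac{Y_t^\top Y_t}s=\frac1t\sum_{v<t}(\sN_v+\sC_v),\qquad
\Gamma':=\frac{Y_{t+1}^\top Y_{t+1}}s=\Gamma+\frac{\mathsf V_+}t,
\]
where $\mathsf V_+:=\sN_t+\sC_t$ and $\mathsf V_-:=\sN_t$ are $O_F(r)$. Let $\chi:=r/\sqrt t+rs\epsilon$. Lemma~\ref{lem:drift}, \eqref{eq:mart}, and $t^{-1}\sum_{v<t}2s_v=s-\eta$ give
\begin{equation}\label{eq:gram}
\|\Gamma-\Gamma_*\|_F+\|\E_t\mathsf V_\pm-\Gamma\|_F=O(\chi),\qquad
\E(\mathsf V_\pm-\Gamma)=s\nu(aS\pm\Theta)+O_*(rs\epsilon).
\end{equation}
Let $\mathcal B$ be the convex set of symmetric matrices between $\nu S/2$ and $2\nu S$. It contains $\Gamma_*$. Since $\chi=O(r^{-c})$, it contains $\Gamma$ and $\Gamma'$ with overwhelming probability. This proves the singular-value claim.

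\textit{One step.}
On $\mathcal B$, the maps $\varphi$ and $\Gamma\mapsto\Gamma^{-1}$ are bounded in operator norm and $C$-Lipschitz in Frobenius norm. For the inverse this is the resolvent identity, and integrating that identity gives the same for the logarithm. The scalar factors in \eqref{eq:grad} are smooth functions of normalized traces. They are therefore $Cr^{-1/2}$-Lipschitz, and they multiply matrices of Frobenius norm at most $C\sqrt r$.

Suppose $\Gamma,\Gamma'\in\mathcal B$. Taylor's formula and $\langle\varphi(\Gamma),\Gamma\rangle=0$ give
\begin{equation}\label{eq:step-er}
\frac{\ER(Y_{t+1}A_0)-\ER(Y_tA_0)}r=\er(\Gamma')-\er(\Gamma)=\frac{\langle\varphi(\Gamma),\mathsf V_+-\Gamma\rangle}{rt}+O\Bigl(\frac r{t^2}\Bigr).
\end{equation}
The left projector of $Y_tA_0$ is $P:=Y_t\Gamma^{-1}Y_t^\top/s$, and $(I-P)Y_{t+1}=\eta(I-P)\sD_t$. Hence
\[
\Rot^0(t,t+1)=\frac{\langle\Gamma'^{-1},Y_{t+1}^\top(I-P)Y_{t+1}\rangle}{rs}
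=\frac1{rt}\Bigl\langle\Gamma'^{-1},\ \sN_t-\frac1t\sD_t^\top Y_t\Gamma^{-1}Y_t^\top\sD_t\Bigr\rangle .
\]
By \eqref{eq:sizes}, dropping the last term and replacing $\Gamma'^{-1}$ by $\Gamma^{-1}$ each cost $O(r/t^2)$. Since $\langle\Gamma^{-1},\Gamma\rangle=r$,
\begin{equation}\label{eq:step-rot}
\Rot^0(t,t+1)=\frac1t+\frac{\langle\Gamma^{-1},\mathsf V_--\Gamma\rangle}{rt}+O\Bigl(\frac r{t^2}\Bigr).
\end{equation}

\textit{Expectation.}
Let $\psi$ be either $\varphi$ or the inverse. The matrix $\Gamma$ is known under $\E_t$, and $\mathbf 1_{\Gamma\in\mathcal B}\psi(\Gamma)=\psi(\Gamma_*)+O_F(\chi)$. The first estimate in \eqref{eq:gram} therefore gives
\[
\E\bigl[\mathbf 1_{\Gamma\in\mathcal B}\langle\psi(\Gamma),\mathsf V_\pm-\Gamma\rangle\bigr]=\langle\psi(\Gamma_*),\E(\mathsf V_\pm-\Gamma)\rangle+O(\chi^2).
\]
Homogeneity gives $\nu\psi(\Gamma_*)=\psi(S)+O_F(r^{-1/2})$. Also $\chi^2/(rt)=O(r/t^2+\eta\epsilon^2)$, because $rs\le C$. By the second estimate in \eqref{eq:gram}, the last display divided by $rt$ equals
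\[
\frac\eta r\langle\psi(S),aS\pm\Theta\rangle+O(r/t^2+\eta\epsilon).
\]
Finally, $r^{-1}\langle\varphi(S),aS+\Theta\rangle=d_{\mathrm{er}}$ and $r^{-1}\langle S^{-1},aS-\Theta\rangle=d_{\mathrm{rot}}$ by \eqref{eq:coeff}. Take expectations in \eqref{eq:step-er} and \eqref{eq:step-rot}. The event that $\Gamma$ or $\Gamma'$ leaves $\mathcal B$ contributes $o(\eta)$, since the observables are bounded and $\mathsf V_\pm-\Gamma=O_F(r)$.
\end{proof}

\subsection{Proof of Proposition~C}\label{app:risk}
\begin{proof}
\textit{One step.}
Let $\cP^*$ be the adjoint of $\cP$, so that $\cP^*E=2EK$. An update on pair $i$ changes $\mathcal R^0(Y)$ by $\eta\psi_i(Y)$, where
\[
\psi_i(Y):=-\bigl\langle\cX_i^*(2EK-\cP^*\cP Y),e_i(Y)\bigr\rangle+\frac\eta2\|\cP\cX_ie_i(Y)\|_F^2 .
\]
Define $z_i:=|y_i|+|\cX_i^*(2EK)|$ and the seminorm $[Y]_i:=|\cX_i^*Y|+|\cX_i^*\cP^*\cP Y|$. Since $\eta\|\cP\cX_i\|^2\le C$,
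\begin{equation}\label{eq:psi}
|\psi_i(Y)-\psi_i(0)|\le C[Y]_i(z_i+[Y]_i).
\end{equation}
We have $\frac12\|\cP D\|_F^2=\langle D^\top D,S\rangle+\tr\{(K^\top D)^2\}$ and $\|K^\top D(0)\|_F=O(r^{3/2})$. Lemma~\ref{lem:fresh} thus gives $\E\psi_i(0)=\nu\tr S^2-2\langle EK,G\rangle+O(1)$. By \eqref{eq:pair}, both $\psi_i(0)$ and $z_i^2$ are $O(r)$. Chebyshev's inequality and \eqref{eq:risklimit} now show that, with probability $1-o(1)$,
\begin{equation}\label{eq:static}
\frac{\eta q}n\sum_i\psi_i(0)=c_mu(u-T_m)+o(1),\qquad\frac1n\sum_iz_i^2\le Cr .
\end{equation}
The history-averaged increment of $\mathcal R^0$ is $(\eta/n)\sum_i\Eh\psi_i(Y_t)$, and $\eta q\asymp1/r$. By \eqref{eq:psi}, \eqref{eq:static}, and Cauchy--Schwarz, it suffices to prove that, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
\frac1n\sum_i\Eh[Y_t]_i^2\le C\Bigl(1+\frac{rt}n\Bigr)\qquad\text{for all }t\le n/2 .
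\end{equation}

\textit{Unseen pairs.}
Given the history and the seen pairs, the variables $[Y_t]_i^2$ with $i\notin\cV_t$ are independent and $O(\|Y_t\|_F^2)$, by \eqref{eq:pair}. Moreover $\|Y_t\|_F^2=O(r)$ by \eqref{eq:energy}. Fact~\ref{fact:burkholder} gives
\[
\frac1n\sum_{i\notin\cV_t}[Y_t]_i^2\le C\|Y_t\|_F^2+\xi_t,\qquad\xi_t=O(r/\sqrt n)=O(r^{-c}).
\]
The same bound holds for $\Eh\xi_t$. So, with overwhelming probability over the training set, $\Eh\xi_t\le1$ for all $t\le n/2$. Fix such a training set that also satisfies \eqref{eq:static}. Then $\Eh\|Y_t\|_F^2\le Crt/n$ by \eqref{eq:energy}, and
\begin{equation}\label{eq:unseen}
\frac1n\sum_i\Eh\bigl(\mathbf 1_{i\notin\cV_t}[Y_t]_i^2\bigr)\le C\Bigl(1+\frac{rt}n\Bigr).
\end{equation}

\textit{Deleting a pair.}
Given that pair $i$ is drawn exactly $h$ times before $t$, the matrix $Y_t^{(i)}$ has the law of $Y_{t-h}$ conditioned on $i\notin\cV_{t-h}$. This last event has probability at least $1-t/n\ge1/2$. The law of $h$ does not depend on $i$. Averaging \eqref{eq:unseen} at the times $t-h$ therefore gives
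\begin{equation}\label{eq:deleted}
\frac1n\sum_i\Eh[Y_t^{(i)}]_i^2\le C\Bigl(1+\frac{rt}n\Bigr).
\end{equation}

\textit{Restoring the pair.}
By \eqref{eq:loo} and regularity, $[Y_t-Y_t^{(i)}]_i\le C\sum_{v<t}\mathbf 1_{I_v=i}\,\zeta_v$, where $\zeta_v:=z_i+[Y_v^{(i)}]_i$ is determined by $I_0,\dots,I_{v-1}$. Write $\mathbf 1_{I_v=i}=(\mathbf 1_{I_v=i}-1/n)+1/n$. The centered terms are orthogonal, and Cauchy--Schwarz bounds the others, so
\[
\Eh[Y_t-Y_t^{(i)}]_i^2\le C\Bigl(\frac1n+\frac t{n^2}\Bigr)\sum_{v<t}\Eh\zeta_v^2 .
\]
By \eqref{eq:static} and \eqref{eq:deleted}, the average of the right side over $i$ is at most $Crt/n$. Combining this with \eqref{eq:deleted} proves \eqref{eq:goal}.
\end{proof}

\subsection{Standard tools}\label{app:tools}
The notation in each fact is local to it.

\begin{fact}[Singular values, {\citealp[Corollary 5.35]{vershynin2012}; \citealp[Theorem 4.4.5]{vershynin2018}}]\label{fact:norms}
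Let $X$ be an $a\times b$ matrix with $a\ge b$ and independent entries, and let $x\ge0$. If the entries are standard Gaussian, then all singular values lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. If they are centered and uniformly sub-Gaussian, then $\|X\|\le C(\sqrt a+\sqrt b+x)$ with probability at least $1-2e^{-x^2}$.
\end{fact}

\begin{fact}[Hanson--Wright inequality in moment form, {\citealp{rv2013}}]\label{fact:hw}
If $z$ has independent, centered, variance-one, uniformly sub-Gaussian entries and $Q$ is deterministic, then $(\E|z^\top Qz-\tr Q|^h)^{1/h}\le C_h\|Q\|_F$ for every $h\ge2$.
\end{fact}

\begin{fact}[Gaussian moments, {\citealp{isserlis1918}}]\label{fact:wick}
Let $z$ be standard Gaussian, and put $\psi_Q:=z^\top Qz-\tr Q$ for symmetric $Q$. For every vector $w$,
\[
\E\,\psi_Q\psi_{Q'}=2\langle Q,Q'\rangle,\qquad
\E\bigl[\psi_Q\psi_{Q'}(w^\top z)^2\bigr]=|w|^2\,\E\,\psi_Q\psi_{Q'}+8w^\top QQ'w .
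\]
\end{fact}

\begin{fact}[Gaussian Poincar\'e inequality, {\citealp[Theorem 3.20]{blm2013}}]\label{fact:poincare}
If $z\sim\mathcal N(0,\sigma^2I)$ and $F$ is a polynomial, then $\operatorname{Var}F(z)\le\sigma^2\E|\nabla F(z)|^2$.
\end{fact}

\begin{fact}[Martingale moments, {\citealp{burkholder1988}}]\label{fact:burkholder}
For martingale differences $d_v$ in a Hilbert space and $h\ge2$,
\[
\Bigl(\E\Bigl\|\sum_vd_v\Bigr\|^h\Bigr)^{1/h}\le C_h\Bigl(\sum_v(\E\|d_v\|^h)^{2/h}\Bigr)^{1/2},
\]
where $C_h$ depends only on $h$.
\end{fact}

\end{document}
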